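\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathcal R}
\newcommand{\C}{\mathcal C}

\begin{document}
\title{How far the unified inner bound for the cognitive interference channel can be relaxed: a weighted converse and a new capacity region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The unified inner bound of Rini, Tuninetti and Devroye for the discrete memoryless cognitive interference channel has eleven rate constraints. For every subset of them, we determine the worst-case factor by which deleting that subset overshoots the capacity region. The factor is $1$, $3/2$, $2$ or $\infty$. Two constraints can be deleted without changing the region, and deleting any of the other nine admits unachievable rates on some channel. To obtain the factor $3/2$ we prove a general outer bound on $2R_1+R_2$, where $R_1$ is the cognitive rate. On an explicit family of channels it improves the outer bounds of Wu et al.\ and Mari\'c et al.\ by a factor approaching $3/2$. We also find the capacity region of the product of a cognitive Z-channel with a noiseless primary link and a channel whose cognitive output is deterministic and reveals its primary input. Finally, we show that the unified region equals that of Cao and Chen, read with the Markov condition imposed by their primary encoder.
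\end{abstract}

\section{Introduction}

In the cognitive interference channel (CIFC) \cite{DMT}, a primary and a cognitive user share a medium, and the cognitive encoder is given both messages in advance. The following results on its discrete memoryless version (DM-CIFC) are closest to this work.

\smallskip
\noindent$\bullet$ {\bf Inner bounds.} Rini, Tuninetti and Devroye \cite{RTD,RTD2} unified the earlier coding schemes in a region $\R_{RTD}$. They noted that four of its eleven constraints may be waived when certain rates vanish. They left open whether it is strictly larger than the region of Cao and Chen \cite{CC}.

\noindent$\bullet$ {\bf Outer bounds.} The general bounds of Wu et al.\ \cite{Wu} and Mari\'c et al.\ \cite{MGKS} constrain $R_1$, $R_2$ and $R_1+R_2$. The inner bounds also constrain $2R_1+R_2$, and these converses have no matching inequality.

\noindent$\bullet$ {\bf Capacity results.} Capacity is known under very weak \cite{Wu} and very strong \cite{MYK} interference, for a more capable cognitive receiver \cite{Vaezi}, for a deterministic cognitive output \cite{RTD2}, and for the Z-channel with a noiseless primary link \cite{Liu}. None of these characterizations uses a bound on $2R_1+R_2$.

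\noindent$\bullet$ {\bf Broadcast channels.} With a constant primary input, $\R_{RTD}$ becomes Marton's region \cite{Marton}. That region is tight for reversely semi-deterministic products \cite{GGNY}, but was recently shown not to be tight in general \cite{HLL}.
\smallskip

There is therefore room above $\R_{RTD}$. A natural way to look for it is to keep the random variables and remove constraints, as one might hope to do with a better decoder or a sharper error analysis. We determine exactly what this can give. Our results are:
1) the worst-case overshoot caused by deleting any set of constraints (Theorem~1);
2) an outer bound on $2R_1+R_2$ for every DM-CIFC (Theorem~2);
3) the capacity region of a class of product channels, on which $\R_{RTD}$ is tight (Theorem~3); and
4) the equality of $\R_{RTD}$ with the Cao--Chen region, under the Markov condition that the latter needs in order to be achievable (Theorem~4).
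Proofs are in the Appendix.

\section{Channel Model}

A DM-CIFC is a memoryless channel $p(y_1,y_2|x_1,x_2)$ with finite alphabets. The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. The cognitive input $X_1^n$ is a function of $(W_1,W_2)$, and the primary input $X_2^n$ is a function of $W_2$. Receiver $j$ estimates $W_j$ from $Y_j^n$. The capacity region $\C$ is defined with vanishing average error probability. Logarithms are binary, $x^+=\max\{x,0\}$, auxiliary random variables have finite alphabets, and $\emptyset$ denotes a constant. All regions are closures of subsets of $\mathbb R_+^2$.

We write $(U,V,A,B)$ for the variables $(U_{2c},U_{1c},U_{1pb},U_{2pb})$ of \cite{RTD}, and put
\[
\bar B=(B,X_2),\qquad i_0=I(V;X_2|U),\qquad \tilde R_x=R_x+R'_x .
\]
The region $\R_{RTD}$ is formed by the pairs $R_1=R_{1c}+R_{1pb}$, $R_2=R_{2c}+R_{2pa}+R_{2pb}$ for which, for some $p(u,v,a,b,x_1,x_2)$, the five split rates and three binning rates are nonnegative and satisfy
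\begin{align}
R'_{1c}&\ge i_0 \tag{a}\\
R'_{1c}+R'_{1pb}&\ge I(V,A;X_2|U) \tag{b}\\
R'_{1c}+R'_{1pb}+R'_{2pb}&\ge i_0+I(A;\bar B|U,V) \tag{c}\\
R_{2c}+R_{2pa}+\tilde R_{1c}+\tilde R_{2pb}&\le I(U,V,\bar B;Y_2)+i_0 \tag{d}\\
R_{2pa}+\tilde R_{1c}+\tilde R_{2pb}&\le I(V,\bar B;Y_2|U)+i_0 \tag{e}\\
R_{2pa}+\tilde R_{2pb}&\le I(\bar B;Y_2|U,V)+i_0 \tag{f}\\
\tilde R_{1c}+\tilde R_{2pb}&\le I(V,B;Y_2|U,X_2)+i_0 \tag{g}\\
\tilde R_{2pb}&\le I(B;Y_2|U,V,X_2) \tag{h}\\
R_{2c}+\tilde R_{1c}+\tilde R_{1pb}&\le I(U,V,A;Y_1) \tag{i}\\
\tilde R_{1c}+\tilde R_{1pb}&\le I(V,A;Y_1|U) \tag{j}\\
\tilde R_{1pb}&\le I(A;Y_1|U,V). \tag{k}
\end{align}
We use the coding theorem $\R_{RTD}\subseteq\C$ \cite[Thm.~1]{RTD}, \cite[Thm.~V.1]{RTD2}.

\section{The cost of each constraint, and two converses}

For $\Lambda\subseteq\{\mathrm a,\dots,\mathrm k\}$, let $\R^\Lambda$ be the region obtained by deleting the constraints in $\Lambda$. Let $\Gamma(\Lambda)$ be the least $\gamma\ge1$ such that $\R^\Lambda\subseteq\gamma\,\C$ for every DM-CIFC, with $\Gamma(\Lambda)=\infty$ if there is none.

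\begin{thm}
For every set $\Lambda$ of constraints,
\[
\Gamma(\Lambda)=\begin{cases}
1&\text{if }\Lambda\subseteq\{\mathrm{g,h}\},\\
3/2&\text{if }\mathrm e\in\Lambda\subseteq\{\mathrm{e,g,h}\},\\
2&\text{if $\Lambda$ meets $\{\mathrm{c,f,i,k}\}$ but not $\{\mathrm{a,b,d,j}\}$},\\
\infty&\text{if $\Lambda$ meets $\{\mathrm{a,b,d,j}\}$}.
\end{cases}
\]
In the first case $\R^\Lambda=\R_{RTD}$. The values are unchanged if $\C$ is replaced by $\R_{RTD}$ in the definition of $\Gamma$.
\end{thm}

The comparison is with $\C$, so no coding scheme of any kind can justify one of the other deletions for all channels. The proof has three ingredients.

\smallskip
\noindent$\bullet$ {\bf A five-inequality form.} Put
\[
s=I(A;Y_1|U,V)+I(\bar B;Y_2|U,V)-I(A;\bar B|U,V),
\]
and let $\mathcal P(p)$ be the set of nonnegative pairs with
\begin{align}
R_1&\le\rho:=I(V,A;Y_1|U)-I(V,A;X_2|U)\tag{1}\\
R_2&\le D:=I(U,V,\bar B;Y_2)\tag{2}\\
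R_1+R_2&\le I(U,V;Y_1)+s\tag{3}\\
R_1+R_2&\le I(U,V;Y_2)+s\tag{4}\\
2R_1+R_2&\le\rho+I(U;Y_1)+I(V;Y_2|U)+s.\tag{5}
\end{align}

\begin{prop}
The regions $\R_{RTD}$ and $\R^{\{\mathrm{g,h}\}}$ both equal the closure of $\bigcup_p\mathcal P(p)$. Nothing is lost in $\R_{RTD}$ by requiring $R_{2pb}=0$ and $R'_{1c}=i_0$.
\end{prop}

\noindent$\bullet$ {\bf A weighted converse.} Constraint (e) is used only in deriving (5). To show that it is necessary, we give (5) a counterpart among the outer bounds.

\begin{thm}
Fix a DM-CIFC and any finite channel $p(j|x_2)$. Then $\C$ lies in the closure of the set of pairs satisfying
\begin{align}
R_1&\le I(X_1;Y_1|X_2)\tag{6}\\
R_2&\le I(\bar B;Y_2)\tag{7}\\
R_1+R_2&\le I(\bar B;Y_2)+I(X_1;Y_1|\bar B)\tag{8}\\
2R_1+R_2&\le I(A;Y_1)+I(X_2;J|A)+I(\bar B;Y_2|J)+I(X_1;Y_1|\bar B)\tag{9}
\end{align}
for some distribution $p(a,b,x_1,x_2)\,p(y_1,y_2|x_1,x_2)\,p(j|x_2)$.
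\end{thm}

\noindent$\bullet$ {\bf A channel that charges the cognitive rate twice.} Let $q$ be a prime power and $m=\log q$. For $P,T\in\mathbb F_q$ write
\[
\langle P,T\rangle=(G,\;P+GT),
\]
where $G$ is uniform on $\mathbb F_q$. The channel draws $G$ afresh for each such output and each channel use, so the transmitters do not know it. Let $\mathcal N_q$ be the channel
\[
X_1=(T,P),\qquad X_2=S,\qquad Y_1=\langle T,S\rangle,\qquad Y_2=(S,\langle P,T\rangle).
\]
Setting $S=0$ achieves $(m,0)$, and setting $T=0$ achieves $(0,2m)$. Theorem~2 shows that time sharing between these points is nearly optimal:
\begin{equation}
2R_1+R_2\le 2m+2\qquad\text{on }\mathcal N_q.\tag{10}
\end{equation}
The cognitive message must travel on $T$. It competes with the primary signal $S$ at receiver~1, and again with the primary data carried by $P$ at receiver~2. Deleting (e) ignores the second charge and admits $(m,m)$.
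\smallskip

The same double charge occurs in a class of channels that can be solved exactly.

\begin{thm}
Let $X_1=(X_a,X_b)$, $X_2=(S,L)$, $Y_1=(Z,T)$ and $Y_2=(S,Y)$. Assume that $T=(L,f(X_b,L))$ for a function $f$, and that $(Z,Y)$ has conditional law $p(z|x_a,s)\,p(y|x_b,l)$. Then $\C=\R_{RTD}$, and this region is the closure of the set of pairs satisfying
\begin{align}
R_1&\le g_a+H(T|L)\tag{11}\\
R_2&\le H(S)+I(V,B;Y)\tag{12}\\
R_1+R_2&\le g_a+g_b+h_a+H(T)\tag{13}\\
R_1+R_2&\le g_a+g_b+h_b+H(S)\tag{14}\\
2R_1+R_2&\le 2g_a+g_b+h_a+h_b+H(T)-I(L;Y)\tag{15}
\end{align}
for some $p(u,a,s,x_a)\,p(v,b,l,x_b)$ under which $L$ is a function of $V$. Here
\begin{align*}
g_a&=I(A;Z|U)-I(A;S|U),& h_a&=I(U;Z)+H(S|U),\\
g_b&=I(B;Y|V)-I(B;T|V),& h_b&=I(V;Y)+H(T|V).
\end{align*}
\end{thm}

{\it Example:} Take $q=2$, $L=\emptyset$, $X_b=(T,P)$, $Z=\langle X_a,S\rangle$ and $Y=\langle P,T\rangle$. The capacity region is exactly
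\begin{equation}
R_1\le2,\qquad R_2\le2,\qquad R_1+R_2\le3,\qquad 2R_1+R_2\le 9/2.\tag{16}
\end{equation}
Inequalities (11)--(14) alone would admit $(2,1)$, so (15) cannot be omitted.

\section{Comparison with existing bounds}

\subsection{Cao and Chen's region \cite[Thm.~1]{CC}}

After renaming variables and exchanging the user indices, this region is given by (1)--(5) with a further auxiliary $U_{11}$ in place of $X_2$, both in $\rho$ and in $\bar B$. Its primary encoder has only the codewords for $U$ and $U_{11}$. We therefore define $\R_{CC}$ using the distributions that satisfy
\begin{equation}
X_2-(U,U_{11})-(V,A,B).\tag{17}
\end{equation}
The statement printed in \cite{CC} does not list (17), but a restriction is needed. Without one, the channel $Y_1=X_2$ with $A=X_2$ and all other auxiliaries constant would give $R_1>0$, although $Y_1^n$ is independent of $W_1$.

\begin{thm}
With $\R_{CC}$ defined under (17), $\R_{CC}=\R_{RTD}$ for every DM-CIFC.
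\end{thm}

Thus the strict inclusion left open in \cite{RTD} never occurs. We prove both inclusions, because the argument for $\R_{CC}\subseteq\R_{RTD}$ in \cite{RTD} sets $R_{2pa}=0$, which loses rates. On two separate noiseless binary links, that choice together with (h) and (i) gives $R_1+R_2\le1$, whereas $(1,1)\in\R_{CC}$.

Equality in (a) and two-step binning already appear in \cite[Sec.~V]{RTD2}. Our method of removing constraints by changing the distribution is the one used in \cite{CMGE} for the Han--Kobayashi region.

\subsection{The outer bounds of Wu et al.\ \cite{Wu} and Mari\'c et al.\ \cite{MGKS}}

On $\mathcal N_q$, take $S,T,P$ independent and uniform. The pair $(m,m)$ lies in each of the following regions.

\noindent$\bullet$ The bound of \cite{Wu} is (6)--(8). Take $B=X_1$.

\noindent$\bullet$ The bound of \cite{MGKS} consists of $R_j\le I(V,U_j;Y_j)$ and $R_1+R_2\le I(V,U_j;Y_j)+I(U_k;Y_k|V,U_j)$ for $\{j,k\}=\{1,2\}$, with $U_1,U_2$ independent. Take $U_1=T$, $U_2=(S,P)$ and $V=S$. This is admissible because $X_2$ is a function of $U_2$, and $X_1$ is a function of $(U_1,U_2)$.

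\noindent$\bullet$ If both transmitters know both messages, $(m,m)$ is achievable. Encode $W_1$ in $(S,T)$, which both receivers can decode at rate $m$, and superimpose $W_2$ in $P$.

By (10), even the intersection of these three regions exceeds $\C$ by a factor of at least $3m/(2m+2)$, which tends to $3/2$.

Inequality (9) is modeled on the weighted bounds for the ordinary interference channel \cite{EC,ETW}. The variable $J$ is an auxiliary receiver in the sense of \cite{GN}.

\subsection{The capacity results of Liu et al.\ \cite{Liu} and Geng et al.\ \cite{GGNY}}

The first component in Theorem~3 is the channel solved in \cite{Liu}. The second is a special case of the semi-deterministic CIFC solved in \cite{RTD2}, and it includes the semi-deterministic broadcast channel. Following \cite{GGNY}, our converse conditions each component on the deterministic output of the other. In \cite{GGNY} one encoder controls all inputs. Here the primary input cannot depend on $W_1$, and this is what leads to (15).

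\section{Conclusion}

No deletion of constraints turns $\R_{RTD}$ into a larger inner bound valid for all DM-CIFCs, and the worst-case overshoot of every deletion is now known. In particular, the bound on $2R_1+R_2$ reflects a real limitation of one-sided cognition. These results do not restrict improvements of other kinds, such as additional auxiliaries or multi-letter inputs. We do not know whether $\R_{RTD}$ remains tight in Theorem~3 when $T$ is deterministic but does not reveal $L$.

\appendix

\subsection{Proof of Proposition 1}

We derive (1)--(5) from the constraints, normalize the distribution, and then construct the split rates.

\smallskip\noindent{\bf From the constraints to the polygon.} Combining constraints and discarding nonnegative rates gives
\begin{equation}
\begin{gathered}
\mathrm{(j)-(b)}\Rightarrow(1),\qquad \mathrm{(d)-(a)}\Rightarrow(2),\qquad \mathrm{(f)+(i)-(c)}\Rightarrow(3),\\
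\mathrm{(d)+(k)-(c)}\Rightarrow(4),\qquad \mathrm{(e)+(i)+(k)-(b)-(c)}\Rightarrow(5).
\end{gathered}\tag{18}
\end{equation}
Neither (g) nor (h) is used. It remains to show that every $(R_1,R_2)\in\mathcal P(p)$ satisfies all eleven constraints for some distribution and some split.

\smallskip\noindent{\bf Notation.} Put $a_j=I(U;Y_j)$ and
\begin{align*}
\kappa&=I(A;Y_1|U,V)-I(A;X_2|U,V),&\nu&=I(A;B|U,V,X_2),\\
E&=I(V,\bar B;Y_2|U),&E'&=I(V,B;Y_2|U,X_2)\le E,\\
F&=I(\bar B;Y_2|U,V),&F'&=I(B;Y_2|U,V,X_2)\le F.
\end{align*}
Then $D=a_2+E$, $s=\kappa+F-\nu$ and $\rho=I(V;Y_1|U)+\kappa-i_0$. Inequalities (3)--(5) become
\begin{align}
R_1+R_2&\le a_1+\rho+i_0+F-\nu,\tag{3$'$}\\
R_1+R_2&\le D+\kappa-\nu,\tag{4$'$}\\
2R_1+R_2&\le a_1+\rho+E+\kappa-\nu.\tag{5$'$}
\end{align}
If $V=\emptyset$, then (5) is the sum of (1) and (3). Define
\[
r=(R_1-\kappa)^+,\qquad w=(R_1+\nu-\kappa)^+,\qquad t=w-r .
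\]
We have $0\le t\le\min\{\nu,w\}$. By (2) and (4$'$),
\begin{equation}
R_2+w\le D.\tag{19}
\end{equation}

\noindent{\bf Normalizing the distribution.} We change $p$, keeping $(R_1,R_2)\in\mathcal P(p)$, so that
\begin{equation}
\kappa\ge0,\qquad V=\emptyset\ \text{ if }R_1\le\kappa,\qquad t\le F',\qquad w\le E'.\tag{20}
\end{equation}
Apply the following steps in order, recomputing all quantities after each.

\begin{enumerate}
\item If $\kappa<0$, set $A=\emptyset$. This raises $\rho$ by $-\kappa$ and $s$ by $\nu-\kappa$, and leaves the other terms of (1)--(5) unchanged. Now $\kappa=0$.

\item If $R_1\le\kappa$, replace $(U,V)$ by $((U,V),\emptyset)$. This preserves $\kappa$ and the right sides of (2)--(4). The new $\rho$ equals $\kappa$, so (1) holds, and (5) follows from (1) and (3).

\item If $t>F'$, set $B=\emptyset$. This preserves $\rho$, $\kappa$ and $V$, raises $s$ by $\nu-F'>0$, and lowers $D$ by $F'$. Inequality (2) still holds, since (19) gave $R_2\le D-t<D-F'$. Now $t=\nu=0$.

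\item If $w>E'$, replace $(V,A,B)$ by $(\emptyset,(V,A),\emptyset)$. In terms of the old quantities, the new polygon is
\[
R_1\le\rho,\qquad R_2\le D-E',\qquad R_1+R_2\le a_j+\rho+E-E'\quad(j=1,2).
\]
By (19), $R_2<D-E'$. With $R_1\le\rho$, this also gives the case $j=2$. Since $w=R_1+\nu-\kappa$ here, (5$'$) says that $R_1+R_2\le a_1+\rho+E-w$, which gives the case $j=1$. The new distribution has $V=\emptyset$, $\kappa=\rho\ge R_1$ and $\nu=w=t=0$.
\end{enumerate}
After these steps (20) holds.

\smallskip\noindent{\bf Choosing the rates.} Let $\lambda=R_1+\nu-t$. Then $\lambda-r=R_1+\nu-w\le\kappa$. We also have $\lambda\le\rho$. Indeed, if $R_1>\kappa$, then $t=\nu$ and $\lambda=R_1$. If $R_1\le\kappa$, then $r=0$ and $V=\emptyset$, so $\lambda\le\kappa=\rho$.

Put $c=\min\{R_2,\,a_1+\rho-\lambda\}$ and
\begin{gather*}
R_{1c}=r,\quad R_{1pb}=R_1-r,\quad R_{2c}=c,\quad R_{2pa}=R_2-c,\quad R_{2pb}=0,\\
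R'_{1c}=i_0,\quad R'_{1pb}=I(A;X_2|U,V)+\nu-t,\quad R'_{2pb}=t.
\end{gather*}
These rates are nonnegative and satisfy (a)--(c). Constraints (i), (j) and (k) read $c+\lambda\le a_1+\rho$, $\lambda\le\rho$ and $\lambda-r\le\kappa$, so they hold. Constraint (d) is (19). Constraints (g) and (h) read $w\le E'$ and $t\le F'$, which are in (20).

Constraints (e) and (f) read
\[
R_2-c+w\le E,\qquad R_2-c+t\le F+i_0 .
\]
If $c=R_2$, they follow from (20). Otherwise $c=a_1+\rho-\lambda$, and (f) is (3$'$). In that case (e) is (5$'$) when $R_1>\kappa$. When $R_1\le\kappa$, it coincides with (f), because $w=t$, $E=F$ and $i_0=0$. \hfill$\blacksquare$

\subsection{Proof of Theorem 4}

The choice $U_{11}=X_2$ satisfies (17) and gives $\mathcal P(p)$. Hence $\R_{RTD}\subseteq\R_{CC}$.

Conversely, take a distribution satisfying (17), and evaluate (1)--(5) with $(B,U_{11})$ in the role of $B$. By (17),
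\[
I(V,A;X_2|U)\le I(V,A;U_{11}|U),\qquad I(A;B,U_{11},X_2|U,V)=I(A;B,U_{11}|U,V).
\]
Adjoining $X_2$ to $(B,U_{11})$ cannot decrease the terms involving $Y_2$. Each right side is therefore at least the corresponding one of Cao and Chen, and Proposition~1 gives $\R_{CC}\subseteq\R_{RTD}$. \hfill$\blacksquare$

\subsection{Proof of Theorem 2 and of (10)}

Bold letters denote blocks of length $n$. Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Unindexed channel symbols are those at time $Q$. For a given code put $r_j=I(W_j;\mathbf Y_j)/n\ge0$. By Fano's inequality, it suffices to prove converse bounds for $(r_1,r_2)$.

We use the standard identity \cite{CK}
\begin{equation}
H(\mathbf M|W)-H(\mathbf N|W)=n\,[H(M_Q|\Theta)-H(N_Q|\Theta)],\qquad \Theta=(Q,W,M^{Q-1},N_{Q+1}^n).\tag{21}
\end{equation}
It follows by telescoping $H(M^i,N_{i+1}^n|W)$ over $i$.

Generate $\mathbf J$ from $\mathbf X_2$ through $p(j|x_2)$, with independent noise, and put
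\[
A=(Q,W_1,Y_1^{Q-1},J_{Q+1}^n),\qquad B=(Q,W_2,Y_1^{Q-1},Y_{2,Q+1}^n).
\]
The joint law factors as required, and $B$ determines $X_2$. With $\eta_j=H(\mathbf Y_j|W_2)/n$,
\[
r_1\le I(W_1;\mathbf Y_1|W_2)/n=\eta_1-H(Y_1|X_1,X_2),\qquad r_2\le H(Y_2)-\eta_2.
\]
Conditioning gives $\eta_1\le H(Y_1|X_2)$ and $\eta_2\ge H(Y_2|B)$. By (21), $\eta_1-\eta_2=H(Y_1|B)-H(Y_2|B)$. These facts give (6)--(8).

Now let $\theta=I(W_2;\mathbf J)/n$. Since $\mathbf J$ is independent of $W_1$, we have $\theta=H(\mathbf J|W_1)/n-H(J|X_2)$. By (21),
\[
r_1+\theta\le H(Y_1)+H(J|A)-H(Y_1|A)-H(J|X_2)=I(A;Y_1)+I(X_2;J|A).
\]
Given $W_2$, the blocks $\mathbf J$ and $\mathbf Y_2$ are independent. Hence
$r_2\le\theta+I(W_2;\mathbf Y_2|\mathbf J)/n\le\theta+H(Y_2|J)-\eta_2$, and
\[
r_1+r_2-\theta\le H(Y_2|J)+\eta_1-\eta_2-H(Y_1|X_1,X_2)=I(\bar B;Y_2|J)+I(X_1;Y_1|\bar B).
\]
The sum of the last two displays is (9). \hfill$\blacksquare$

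\smallskip
To evaluate the bound we use a one-letter, finite-field form of the aligned-images argument of Davoodi and Jafar \cite{DJ}.

\begin{lem}
If $(W,P,T)$ is independent of the coefficient $G$, then
$I(W;\langle P,T\rangle)+H(T|W)\le m+1$. For $q=2$ we also have $I(W;\langle P,T\rangle)\le1-H(T|W)/2$.
\end{lem}

\begin{proof}
Let $N=P+GT$. Then $I(W;G,N)\le m-H(N|G,W)$. Condition on a value of $W$, let $\mu$ be the law of $T$, and put $\pi(g,z)=\Pr[P+gT=z]$. For fixed $(x,t)$,
\[
\mathbb E\,\pi(G,x+Gt)=\Pr[P+GT=x+Gt]\le\mu(t)+1/q,
\]
because exactly one value of $G$ solves the equation when $T\ne t$. Two applications of Jensen's inequality give
\[
H(N|G)-H(T)\ge\mathbb E\log\frac{\mu(T)}{\mu(T)+1/q}\ge-\log\sum_{t\in\mathbb F_q}\Big(\mu(t)+\frac1q\Big)=-1.
\]
For $q=2$ we have $2H(N|G)=H(P)+H(P+T)\ge H(T)$. Averaging over $W$ proves both claims.
\end{proof}

On $\mathcal N_q$ take $J=S$. The first two terms of (9) sum to $I(A;\langle T,S\rangle)+H(S|A)$. The last two sum to at most $I(\bar B;\langle P,T\rangle)+H(T|\bar B)$. By Lemma~1, each of these is at most $m+1$. This proves (10).

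\subsection{Proof of Theorem 1}

The first case is Proposition~1. We prove the upper bounds relative to $\R_{RTD}$ and the lower bounds relative to $\C$. Since $\R_{RTD}\subseteq\C$, this also proves the last sentence of the theorem.

\smallskip\noindent{\bf Some points of $\R_{RTD}$.} The region is closed under decreasing either rate. It is also convex, since adjoining a time-sharing variable to $U$ makes each right side of (1)--(5) at least its average.

The auxiliaries $((U,X_2),\emptyset,X_1,\emptyset)$ show that $\R_{RTD}$ contains all pairs with
\begin{equation}
R_1\le I(X_1;Y_1|U,X_2),\qquad R_2\le I(U,X_2;Y_2),\qquad R_1+R_2\le I(X_1,X_2;Y_1).\tag{22}
\end{equation}
The auxiliaries $(\emptyset,\emptyset,\emptyset,X_1)$ give the pair $(0,I(X_1,X_2;Y_2))$. For every $p$,
\[
\rho\le I(V,A;Y_1|U,X_2)\le I(X_1;Y_1|U,X_2),\qquad D\le I(X_1,X_2;Y_2).
\]
Thus (1) implies the first inequality of (22) and $(R_1,0)\in\R_{RTD}$. Also $(0,D)\in\R_{RTD}$.

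\smallskip\noindent{\bf The upper bound $2$.} If (a), (b), (d) and (j) are kept, then (1) and (2) hold by (18). Averaging $(R_1,0)$ and $(0,D)$ gives $\frac12(R_1,R_2)\in\R_{RTD}$.

\smallskip\noindent{\bf The upper bound $3/2$.} If $\Lambda\subseteq\{\mathrm{e,g,h}\}$, then (1)--(4) hold by (18). With $a_2$ and $F$ as in Appendix~A, put
\[
z_1=(R_2-a_2)^+,\qquad z_2=\min\{a_2,(R_2-F)^+\}.
\]
Both $(R_1,z_1)$ and $(R_1,z_2)$ lie in $\R_{RTD}$. This is already known when the second coordinate is zero. If $z_1>0$, adding (1) and (4) gives
\[
2R_1+z_1\le\rho+I(V;Y_2|U)+s,
\]
so $(R_1,z_1)\in\mathcal P(p)$. If $z_2>0$, then (3) gives
\[
R_1+z_2\le R_1+R_2-F\le I(U,V,A;Y_1)\le I(X_1,X_2;Y_1).
\]
As $z_2\le a_2$, the pair $(R_1,z_2)$ satisfies (22).

Next, $z_1+z_2+D\ge2R_2$. If $z_2=a_2$, this follows from $z_1+z_2\ge R_2$ and $D\ge R_2$. Otherwise $z_1+z_2\ge2R_2-a_2-F$, and $D\ge a_2+F$. Averaging $(R_1,z_1)$, $(R_1,z_2)$ and $(0,D)$ therefore gives $\frac23(R_1,R_2)\in\R_{RTD}$.

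\smallskip\noindent{\bf The lower bounds.} Since $\Gamma$ is monotone in $\Lambda$, it suffices to delete one constraint at a time. In the table below, all nonconstant input symbols are independent and uniform on $\mathbb F_q$. Unlisted auxiliaries are constant, listed rates equal $m$, and the other rates are zero. The last column gives the right sides of (a)--(c), (d)--(h) and (i)--(k), one digit each, in units of $m$. In each row only the deleted constraint is violated.

\begin{center}\small
\begin{tabular}{|c|l|l|l|c|}\hline
$\Lambda$&Channel&Auxiliaries&Rates&Right sides\\\hline
a&$Y_1=(X_1,X_2),\ Y_2=\emptyset$&$V=X_2,\ A=X_1$&$R'_{1pb},R_{2pa}$&111\ \ 11110\ \ 221\\
d&$Y_1=(X_1,X_2),\ Y_2=\emptyset$&$U=X_2$&$R_{2c}$&000\ \ 00000\ \ 100\\
b&$Y_1=X_2,\ Y_2=X_1$&$A=X_2,\ B=X_1$&$R_{1pb},R'_{2pb}$&011\ \ 11111\ \ 111\\
j&$Y_1=X_2,\ Y_2=X_1$&$U=X_2,\ V=X_1$&$R_{1c}$&000\ \ 11010\ \ 100\\\hline
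c&$X_2=\emptyset,\ Y_1=Y_2=X_1$&$A=B=X_1$&$R_{1pb},R_{2pa}$&001\ \ 11111\ \ 111\\
k&$X_1=(T,P),\ X_2=\emptyset,\ Y_1=T,\ Y_2=\langle P,T\rangle$&$V=T,\ B=P$&$R_{1pb},R_{2pa}$&000\ \ 11111\ \ 110\\
f&$X_1=(T,P),\ X_2=\emptyset,\ Y_1=\langle P,T\rangle,\ Y_2=T$&$V=T,\ A=P$&$R_{1pb},R_{2pa}$&000\ \ 11010\ \ 111\\
i&$X_1=P,\ X_2=T,\ Y_1=\langle P,T\rangle,\ Y_2=T$&$U=T,\ A=P$&$R_{1pb},R_{2c}$&000\ \ 10000\ \ 111\\\hline
e&$\mathcal N_q$&$U=S,\ V=T,\ B=P$&$R_{1c},R_{2pa}$&000\ \ 21111\ \ 110\\\hline
\end{tabular}
\end{center}

\noindent$\bullet$ Rows a, d, b and j assign rate $m$ to a user whose output is independent of its message. Hence $\Gamma=\infty$.

\noindent$\bullet$ Rows c, k, f and i give the pair $(m,m)$. The sum capacity in row c is $m$. In row k, (8) and Lemma~1 give $R_1+R_2\le I(B;\langle P,T\rangle)+H(T|B)\le m+1$. Row f is the same broadcast channel with its receivers exchanged, and every code for row i is also a code for row f. In all four rows, $\Gamma\ge2m/(m+1)$.

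\noindent$\bullet$ Row e gives $(m,m)$ on $\mathcal N_q$. By (10), $\Gamma\ge3m/(2m+2)$.

Letting $q\to\infty$ completes the proof. \hfill$\blacksquare$

\smallskip
{\it Remark:} The conditional waivers in \cite{RTD} do not enlarge the region either. They concern (d), (e), (g) and (i), and (g) is not used in (18). The waiver of (d) requires $R_2=0$, and then (1) suffices. Otherwise, the waiver of (i) requires $R_1=0$, and then (2) suffices.

Finally, suppose (d) and (i) hold and (e) is waived, which requires $R_2=R_{2c}$. Then (1)--(4) hold, and (i) and (b) give $R_1+R_2\le a_1+\rho\le I(X_1,X_2;Y_1)$. If $R_1\le I(V;Y_2|U)+s$, then (5) follows. If not, (4) gives $R_2<a_2$, and (22) applies.

\subsection{Proof of Theorem 3 and of (16)}

\noindent{\bf Achievability.} In Proposition~1 use the auxiliaries $((U,L),V,(A,T),B)$. The two components are independent, so
\[
\rho=g_a+H(T|L),\qquad D=H(S)+I(V,B;Y),\qquad s=g_a+g_b+H(S|U)+H(T|V).
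\]
The remaining terms in (3), (4) and (5) are, respectively,
\[
I(U;Z)+I(V;T),\qquad I(U;S)+I(V;Y),\qquad I(U;Z)+H(L)+I(V;Y|L).
\]
Substitution gives (11)--(15). The stated region is therefore contained in $\R_{RTD}$.

\smallskip\noindent{\bf Converse.} Keep the conventions of Appendix~C, and put
\[
U=(Q,\mathbf T,Z^{Q-1},S_{Q+1}^n),\quad A=W_1,\quad V=(Q,\mathbf S,\mathbf L,T^{Q-1},Y_{Q+1}^n),\quad B=W_2.
\]
Then $(U,A)-(X_a,S)-Z$ and $(V,B)-(X_b,L)-Y$ are Markov chains, and $V$ determines $L$. Define
\begin{gather*}
nx=H(\mathbf S,\mathbf L),\qquad n\tau=H(\mathbf T|\mathbf S,\mathbf L),\qquad ny=H(\mathbf Y|\mathbf S,\mathbf L),\\
n\tau'=H(\mathbf T|W_2),\qquad ny'=H(\mathbf Y|W_2).
\end{gather*}
Since $W_2$ determines $(\mathbf S,\mathbf L)$, the chain rule and conditioning give
\begin{equation}
\tau'\le\tau\le H(T|L),\qquad y\le H(Y|L),\qquad y'\ge H(Y|V,B).\tag{23}
\end{equation}

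Apply (21) to $(\mathbf T,\mathbf Y)$, first given $(\mathbf S,\mathbf L)$ and then given $W_2$. This yields
\begin{equation}
\tau-y=h_b-H(Y),\qquad \tau'-y'=g_b+h_b-H(Y).\tag{24}
\end{equation}
Apply it to $(\mathbf Z,\mathbf S)$, first given $\mathbf T$ and then given $(\mathbf T,W_1)$. This yields
\begin{gather*}
H(\mathbf S|\mathbf T)=H(\mathbf Z|\mathbf T)+n[H(S|U)-H(Z|U)]\le nh_a,\\
I(W_1;\mathbf Z|\mathbf T)-I(W_1;\mathbf S|\mathbf T)=ng_a .
\end{gather*}
Because $\mathbf T$ determines $\mathbf L$,
\begin{equation}
x+\tau=H(\mathbf S,\mathbf T)/n\le H(T)+h_a.\tag{25}
\end{equation}

For the two rates we have
\begin{align}
r_1&=g_a+I(W_1;\mathbf S,\mathbf T)/n\le g_a+I(W_1;W_2,\mathbf T)/n=g_a+\tau',\tag{26}\\
r_2&=H(\mathbf S,\mathbf Y)/n-y'\le\min\{H(S)+H(Y),\;x+y\}-y'.\tag{27}
\end{align}
With (23), these give (11) and (12). Adding (26) to each branch of (27) and using (24) gives
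\[
r_1+r_2\le g_a+g_b+h_b+H(S),\qquad r_1+r_2\le g_a+g_b+x+\tau.
\]
The first is (14), and the second implies (13) by (25). Finally, (23), (24) and (26) give
\[
r_1\le g_a+\tau=g_a+h_b+y-H(Y)\le g_a+h_b-I(L;Y).
\]
Adding this to (13) gives (15).

Each term in (11)--(15) depends only on the law of $(U,A,S,X_a)$ or only on the law of $(V,B,L,X_b)$. We may therefore replace the joint law by the product of these two marginals. \hfill$\blacksquare$

\smallskip\noindent{\bf The binary example.} Let $\xi=H(S|U,A)\in[0,1]$. By Lemma~1,
\[
g_a\le I(U,A;Z)\le1-\xi/2,\qquad g_a+h_a=I(U,A;Z)+\xi\le1+\xi/2.
\]
Hence $g_a\le1$, $g_a+h_a\le3/2$ and $2g_a+h_a\le2$. The same bounds hold for $g_b$ and $h_b$, and $I(V,B;Y)\le1$. Now (11) and (12) give $R_1,R_2\le2$. The average of (13) and (14) gives $R_1+R_2\le3$, and (15) gives $2R_1+R_2\le2+\frac32+1$.

For achievability, a receiver that discards the symbols with $G=1$ sees an erasure channel of capacity $1/2$. The three corners of (16) off the axes are obtained as follows.

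\noindent$\bullet$ For $(2,\frac12)$, set $S=0$. Send $W_1$ uncoded on $X_a$ and $T$, and send $W_2$ on $P$ with an erasure code.

\noindent$\bullet$ For $(\frac32,\frac32)$, send one uncoded bit of $W_1$ on $T$ and one of $W_2$ on $S$. Use erasure codes on $X_a$ and $P$ for the rest.

\noindent$\bullet$ For $(1,2)$, let $S=T$ be one bit of $W_2$, let $P$ be another, and let $X_a$ be a bit of $W_1$. Each receiver observes its interference directly and subtracts it.

Time sharing completes the proof of (16).

Lastly, take independent uniform inputs and $(U,A,V,B)=(S,X_a,T,P)$. Then $g_a=g_b=1$ and $h_a=h_b=0$. So the pair $(2,1)$ satisfies (11)--(14), although it violates (16).

\end{document}
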